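# Asymptotic normality of the local linear conditional density estimator for censored functional data with Gaussian long memory

Claude

*Autonomous unpublished manuscript*

Benkhaled, Madani and Khardani (2020) proved joint asymptotic normality of the local linear estimator of a conditional density and its slope for functional, right-censored, α-mixing data. We extend their theorem to observations that are a measurable function of an α-mixing sequence and of an independent stationary Gaussian sequence. The latter may have infinite dimension and long memory. Let $\rho(j)=o(1/\log j)$ be its largest canonical correlation at lag $j$, and let $p$ be the response bandwidth times the small ball probability. We assume local regularity and non-clustering conditions, compactly supported kernels, a mixing rate $o(j^{-2})$, independent i.i.d. censoring and $np\to\infty$.

The normal limit is then unchanged whenever $p\log(1/p)\sum_{j\le n}\rho(j)\to0$. Over this class of models the condition is sharp, logarithm included. When $\rho$ decays polynomially, we also describe the error beyond this threshold and give a necessary and sufficient condition for the usual limit in each model. If, in addition, the small ball probability decays faster than every power of the radius, undersmoothed confidence intervals remain valid for every memory exponent.

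*Key words:* Asymptotic normality, Conditional density, Functional censored data, Hypercontractivity, Local linear estimator, Long memory.

## 1. Introduction

Fan et al. (1996) estimated a conditional density by local linear regression of a kernel of the response on the covariate. For covariates in a semi-metric space, Barrientos-Marin et al. (2010) proposed a local linear fit based on a scalar locating function. Demongeot et al. (2013) applied it to the conditional density, and Xiong et al. (2018) proved asymptotic normality for functional time series.

Lifetimes are often right-censored. Xiong and Ou (2019) treated censored dependent data with a scalar covariate, and Benkhaled et al. (2020) obtained the joint normal limit of the intercept and slope with a functional covariate. Later work on functional local linear estimators includes the strong consistency results of Benkhaled and Madani (2022) and Matsuoka and Torrent (2026). Dependence in this literature is usually measured as follows.

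**Definition 1.** A stationary sequence $(\eta_i)_{i\ge0}$ is α-mixing if
$$\alpha(j)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|: A\in\sigma(\eta_i,i\le k),\ B\in\sigma(\eta_i,i\ge k+j),\ k\ge0\}\to0 .$$

Benkhaled et al. (2020) require $\alpha(j)=O(j^{-\lambda})$ with $\lambda>3$, a condition tying this rate to the bandwidths, and bounds on the joint laws of pairs of observations. This excludes fractional Gaussian noise with Hurst index above $1/2$, in the curves or in the errors. The ergodic approach (Laïb and Louani, 2010; Chaouch and Khardani, 2013) avoids mixing, but its martingale difference condition excludes autocorrelated errors. Benhenni et al. (2008) proved consistency of functional regression with long-memory errors.

In finite dimension, long memory is known to produce a smoothing dichotomy. Small bandwidths give the limit of the independent case, large ones give a long-memory limit, and the boundary gives a convolution of the two (Ho, 1996; Csörgő and Mielniczuk, 1999; Wu and Mielniczuk, 2002). Those results rely on Lebesgue densities for the smoothed variables, which random curves do not have.

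We prove such a theorem for the estimator of Benkhaled et al. (2020), in a model that contains theirs. The long memory comes from a Gaussian sequence of any dimension, which may enter both the curves and the responses through a map that is only measurable. Non-Gaussian linear processes with long memory are not covered in general.

The main new tool is a dimension-free central limit theorem for bounded functions of a Gaussian sequence whose $L^1$ norm tends to zero (Lemma 4). The theorems of Breuer and Major (1983), Arcones (1994) and Bardet and Surgailis (2013) reduce the problem to finitely many Hermite terms. That reduction is unavailable here, because any fixed number of terms carries a vanishing share of the variance of a summand. We also weaken the mixing rate to $o(j^{-2})$ and remove its link with the bandwidths. This part uses Lindeberg's method, as El Machkouri (2011) did for density estimators.

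Section 2 describes the model and Section 3 the hypotheses. The results are in Section 4, two examples in Section 5, and the proofs in Section 6.

## 2. The model

Let $X_i$ take values in a semi-metric space $(\mathcal F,d)$, and let $f^u$ be the conditional density of the real response $Y_i$ given $X_i=u$. The censoring times $C_i$ have distribution function $G=1-\overline G$. For $1\le i\le n$ we observe $X_i$, $T_i=\min(Y_i,C_i)$ and $\Delta_i=\mathbf 1\{Y_i\le C_i\}$. Let $\overline G_n$ be the Kaplan–Meier estimator of $\overline G$.

Fix $(x,y)$. Given measurable locating functions $\beta$ and $\delta$ with $|\delta|=d$, kernels $K,H$ and bandwidths $h_K,h_H$, put
$$K_i=K(\delta(x,X_i)/h_K),\quad H_i=H((y-T_i)/h_H),\quad \beta_i=\beta(X_i,x),\quad \psi_i=(1,\beta_i/h_K)^t .$$
The estimator $(\widehat f^x(y),\widehat b)$ minimises
$$\sum_{i=1}^n\Big(\frac{\Delta_iH_i}{h_H\overline G_n(T_i)}-a-b\beta_i\Big)^2K_i$$
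over $(a,b)$, with $0/0=0$. Thus $\widehat\theta:=(\widehat f^x(y),h_K\widehat b)^t=\mathbf S_n^{-1}\mathbf t_n$, where
$$\mathbf S_n=\frac1{n\mathbb EK_1}\sum_{i=1}^nK_i\psi_i\psi_i^t,\qquad \mathbf t_n=\frac1{n\mathbb EK_1}\sum_{i=1}^nK_i\psi_i\frac{\Delta_iH_i}{h_H\overline G_n(T_i)} .$$

We assume that, for some measurable map $\Gamma$,
$$(X_i,Y_i)=\Gamma(\xi_i,\eta_i),\qquad i\ge0. \tag{1}$$
Here $\eta=(\eta_i)$ is stationary with mixing coefficients $\alpha(j)$. The sequence $\xi=(\xi_i)$ is stationary, Gaussian and independent of $\eta$. Each $\xi_i=(\xi_{i,1},\xi_{i,2},\dots)$ has finitely or countably many independent standard normal coordinates. Its memory is measured by
$$\rho(j)=\big\|(\mathbb E[\xi_{0,k}\xi_{j,l}])_{k,l}\big\|_{\ell^2\to\ell^2}\in[0,1],\qquad \rho(-j)=\rho(j).$$
By the Karhunen–Loève expansion, every stationary Gaussian sequence in a separable Hilbert space is a function of such a $\xi$. The purely mixing model is the case $\eta_i=(X_i,Y_i)$, with $\rho(j)=0$ for $j\ge1$.

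## 3. Notations and hypotheses

The letters $c,C$ denote positive constants. Set
$$\phi_x(h)=\mathbb P(d(x,X_1)\le h),\quad \phi=\phi_x(h_K),\quad p=h_H\phi,\quad N=np,\quad L=\log(1/p).$$
Write $\mathbb E_\xi$ for expectation given $\xi$, and
$$B_i=\{d(x,X_i)\le h_K\},\qquad a_i=\mathbf 1_{B_i}\big(\mathbf 1\{|Y_i-y|\le h_H\}+h_H\big).$$
Let $f_1$ be the conditional density of $Y_1$ given $\mathcal G=\sigma(\delta(x,X_1),\beta_1)$.

**(H1)** Model (1) holds. The $C_i$ are i.i.d. and independent of $(\xi,\eta)$, $G$ is continuous, and $\mathbb P(T_1>y)>0$.

**(H2)** $\alpha(j)=o(j^{-2})$ and $\rho(j)=o(1/\log j)$.

**(H3)** (i) $\mathbb E[a_0a_j]\le Cp^2$ for all $j\ge1$ such that $\alpha(j)>0$.

(ii) $\mathbb E[\mathbb E_\xi a_0\,\mathbb E_\xi a_j]=o(p)$ for each $j\ge1$ such that $\rho(j)=1$.

**(H4)** $c\mathbf 1_{[-1,1]}\le K\le C\mathbf 1_{[-1,1]}$, and $H$ is a bounded symmetric probability density supported in $[-1,1]$.

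**(H5)** $|\beta(u,x)|\le Cd(x,u)$ and, with $\mathbf S$ invertible,
$$\frac{\mathbb E[K_1\psi_1\psi_1^t]}{\mathbb EK_1}\to\mathbf S,\qquad \frac{\phi\,\mathbb E[K_1^2\psi_1\psi_1^t]}{(\mathbb EK_1)^2}\to\mathbf V .$$

**(H6)** $f_1(y+t)\to f^x(y)$, uniformly on $B_1$ and in $|t|\le h_H$.

**(H7)** $h_K\to0$, $h_H\to0$, $\phi\to0$ and $N\to\infty$.

**(H8)** $\mathbb E[K_1\psi_1\beta_1^2]/(h_K^2\mathbb EK_1)\to\mathbf U$. For some constants $b_0,c_K,c_H$, uniformly on $B_1$ and in $|t|\le h_H$,
$$\tfrac12\{f_1(y+t)+f_1(y-t)\}=f^x(y)+b_0\beta_1+\tfrac12c_K\beta_1^2+\tfrac12c_Ht^2+o(h_K^2+h_H^2).$$

**Remark 1.** Hypothesis (H3) is empty when $\eta$ is i.i.d. and $\rho(j)<1$ for $j\ge1$. In the purely mixing model it follows from (H9) of Benkhaled et al. (2020). Their Lemma 1 gives the limits $\mathbf S,\mathbf V,\mathbf U$. Hypotheses (H6) and (H8) state the smoothness in the form used in their proof, with $b_0=\Psi_0'(0)$, $c_K=\Psi_0''(0)$ and $c_H=\psi_2(x)$ in their notation. We use (H8) only to expand the bias.

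Three conditions that their proof uses tacitly are explicit here. The censoring is independent of the curves. The kernel $H$ has compact support, so $\overline G_n$ is used only away from the end of follow-up. Finally, Corollary 1 assumes $N(h_K^4+h_H^4)=O(1)$ in order to discard the remainder of the bias.

## 4. Main results: asymptotic normality

Let $Z_i=\Delta_iH_i/(h_H\overline G(T_i))$, $\mathbf e=(1,0)^t$, and
$$\theta_n=(\mathbb E[K_1\psi_1\psi_1^t])^{-1}\mathbb E[K_1\psi_1Z_1],\qquad \sigma^2=\frac{f^x(y)}{\overline G(y)}\int H^2,\qquad \Sigma=\sigma^2\mathbf S^{-1}\mathbf V\mathbf S^{-1}.$$
The centred score and its conditional mean are
$$\mathbf F_i=\frac{p}{\mathbb EK_1}K_i\psi_i(Z_i-\psi_i^t\theta_n),\qquad \mathbf g(\xi_i)=\mathbb E_\xi\mathbf F_i .$$
Let $\gamma$ be the law of $\xi_0$. Let $P_q$ be the projection in $L^2(\gamma)$ onto the $q$th Wiener chaos, the closed span of the Hermite polynomials of total degree $q$. For a fixed integer $m\ge1$, define
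$$\Lambda_n=N^{-1/2}\sum_{i=1}^n\sum_{q=1}^{m-1}P_q\mathbf g(\xi_i),$$
and consider the memory condition
$$pL^m\sum_{j=1}^n\rho(j)^m\to0. \tag{M$_m$}$$

**Theorem 1.** *Assume (H1)–(H7).*

*(a) Under $(\mathrm M_1)$,*
$$\sqrt N(\widehat\theta-\theta_n)\xrightarrow{D}\mathcal N(0,\Sigma). \tag{2}$$

*(b) Under $(\mathrm M_m)$, with probability tending to one,*
$$\sqrt N(\widehat\theta-\theta_n)=\mathbf S_n^{-1}(\mathbf W_n+\Lambda_n),\qquad \mathbf S_n\xrightarrow{P}\mathbf S,\qquad \mathbf W_n\xrightarrow{D}\mathcal N(0,\sigma^2\mathbf V).$$
*The two terms are asymptotically independent: for $u\in\mathbb R^2$ and deterministic $v_n$ with $\operatorname{Var}(v_n^t\Lambda_n)=O(1)$,*
$$\mathbb Ee^{\mathrm iu^t\mathbf W_n+\mathrm iv_n^t\Lambda_n}-e^{-\sigma^2u^t\mathbf Vu/2}\,\mathbb Ee^{\mathrm iv_n^t\Lambda_n}\to0. \tag{3}$$

*(c) Under $(\mathrm M_m)$, the convergence (2) holds if and only if $\mathbb E|\Lambda_n|^2\to0$.*

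If $\rho(j)=O(j^{-s})$ for some $s>0$, then $(\mathrm M_m)$ holds for every $m>1/s$. Parts (b) and (c) then put no further restriction on the bandwidths.

**Corollary 1.** *Assume (H1)–(H8), $(\mathrm M_1)$ and $N(h_K^4+h_H^4)=O(1)$. Then*
$$\sqrt N\left[\begin{pmatrix}\widehat f^x(y)-f^x(y)\\ h_K(\widehat b-b_0)\end{pmatrix}-\frac{h_K^2}2c_K\mathbf S^{-1}\mathbf U-\frac{h_H^2}2c_H\int t^2H(t)dt\;\mathbf e\right]\xrightarrow{D}\mathcal N(0,\Sigma).$$

In the purely mixing model $(\mathrm M_1)$ is automatic, and this is the conclusion of Theorem 1 of Benkhaled et al. (2020).

To construct confidence intervals, put
$$w_i=\mathbf e^t\Big(\sum_{l=1}^nK_l\psi_l\psi_l^t\Big)^{-1}K_i\psi_i,\qquad \widehat s_n^{\,2}=\frac{\widehat f^x(y)\int H^2}{h_H\overline G_n(y)}\sum_{i=1}^nw_i^2 .$$

**Corollary 2.** *Assume (H1)–(H8), $f^x(y)>0$ and $N(h_K^4+h_H^4)\to0$. Under $(\mathrm M_1)$,*
$$(\widehat f^x(y)-f^x(y))/\widehat s_n\xrightarrow{D}\mathcal N(0,1).$$
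*Moreover, $(\mathrm M_1)$ follows from the other assumptions in each of these cases:*

*(a) $\phi_x(h)=O(h^k)$ for every $k$, and $\rho(j)=O(j^{-s})$ for some $s>0$;*

*(b) for some $\nu>0$, $\phi_x(h)\le\exp(-ch^{-\nu})$ for small $h$, and $\rho(j)=O((\log j)^{-1-4/\nu})$.*

In these cases the usual normal interval based on $\widehat s_n$ is asymptotically valid, and no memory parameter has to be estimated.

Our last result shows that $(\mathrm M_1)$ cannot be weakened, whatever the law of the curves.

**Theorem 2.** *Let $\mathcal F$ be a standard Borel space. Fix a law for $X_1$, locating functions, kernels and bandwidths satisfying (H4), (H5) and (H7), and a continuous $G$ with $G(y)<1$. Let $\rho$ be any nonincreasing autocorrelation function with $\rho(j)=o(1/\log j)$. There is a model (1), not depending on $n$, which has this law of $X_1$ and this $\rho$, satisfies (H1)–(H7), and has $\theta_n=f^x(y)\mathbf e$ for large $n$, such that*
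$$\sqrt N(\widehat f^x(y)-f^x(y))\xrightarrow{D}\mathcal N(0,\Sigma_{11})\quad\text{if and only if }(\mathrm M_1)\text{ holds.}$$

## 5. Examples

We check the dependence conditions only. The other hypotheses concern the censoring, the bandwidths and the law of a single observation.

**Fractional curves and errors.** Let the sequences $(\xi_{i,k})_i$ be independent fractional Gaussian noises with Hurst indices in $(1/2,\mathsf H]$, where $\mathsf H<1$. For orthonormal $e_k$, summable $\lambda_k>0$ and a measurable regression operator $\mu$, set
$$X_i=\sum_{k\ge2}\lambda_k^{1/2}\xi_{i,k}e_k,\qquad Y_i=\mu(X_i)+\xi_{i,1}.$$
This sequence is not α-mixing, since sums of one coordinate over two long blocks stay correlated across any fixed gap. However, $\rho(j)<1$ for $j\ge1$ and $\rho(j)=O(j^{2\mathsf H-2})$. Hence (H2) and (H3) hold, and $(\mathrm M_1)$ holds if $n^{2\mathsf H-1}pL\to0$. If $d$ is the norm distance, the conditions in case (a) of Corollary 2 are met.

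**Forecasting.** Keep these curves and let $Y_i=\langle X_{i+1},e_2\rangle$. Then $Y_0$ has no density given $(X_0,X_1)$, so (H9) of Benkhaled et al. (2020) fails as well. Model (1) holds after adjoining to $\xi_i$ the standardised residual of $\xi_{i+1,2}$ on $\xi_{i,2}$. The decay of $\rho$ is unchanged, and $j=1$ is the only positive lag with $\rho(j)=1$. Since $Y_1$ has a bounded density given $(X_0,X_1)$, we have $\mathbb E[a_0a_1]=O(ph_H)$, which gives (H3).

## 6. Appendix

We first state the lemmas. Norms are those of $L^k(\gamma)$.

**Lemma 1** (Nelson, 1973; see Janson, 1997, Chapters 3–5)**.** *Let $g\in L^2(\gamma)$, $0\le t\le1$ and $k\ge2$. Then*
$$\sum_{q\ge0}t^q\|P_qg\|_2^2\le\|g\|_{1+t}^2,\qquad \|P_qg\|_k\le(k-1)^{q/2}\|P_qg\|_2 .$$
*Let $\zeta,\zeta'$ be jointly Gaussian, each with law $\gamma$, with cross-covariance of operator norm at most $t$. Then*
$$|\mathbb E[P_qg(\zeta)P_{q'}g(\zeta')]|\le\mathbf 1\{q=q'\}\,t^q\|P_qg\|_2^2 .$$

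Let $\varepsilon=\varepsilon_n\to0$ with $n\varepsilon\to\infty$. We say that $g=g_n$ has *size* $\varepsilon$ if $\|g\|_1+\|g\|_2^2=O(\varepsilon)$. Then $\int|g|^{1+t}d\gamma=O(\varepsilon)$ uniformly in $t\in[0,1]$. Lemma 1, applied to $g$ and to $|g|$, gives
$$\sum_{q\ge0}t^q\|P_qg\|_2^2+\mathbb E|g(\zeta)g(\zeta')|\le C\varepsilon^{2/(1+t)}. \tag{4}$$
The right side is $O(\varepsilon^{4/3})$ for $t\le1/2$, and $O(\varepsilon^2)$ for $t\le1/\log(1/\varepsilon)$. In particular,
$$\|P_qg\|_2^2\le C\varepsilon^2\log^q(1/\varepsilon). \tag{5}$$
This is the standard derivation of the level-$q$ inequalities (O'Donnell, 2014, Chapter 9).

For a fixed $\kappa\ge1$, choose a fixed $r$ such that $\kappa\rho(j)\le1/2$ for $j>r$. Write
$$g^{[m]}=\sum_{q\ge m}P_qg,\qquad \mathcal V(g)=\sum_{r<j\le n}\sum_{q\ge1}(\kappa\rho(j))^q\|P_qg\|_2^2 .$$
By Lemma 1, for $I\subset\{1,\dots,n\}$,
$$\operatorname{Var}\sum_{i\in I}g(\xi_i)\le(2r+1)|I|\,\|g\|_2^2+2n\mathcal V(g). \tag{6}$$

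**Lemma 2.** *Assume (H2), and let $g$ have size $\varepsilon$. Then:*

*(a) $\mathcal V(g^{[m]})\le o(\varepsilon)+C\varepsilon^2\log^m(1/\varepsilon)\sum_{j=1}^n\rho(j)^m$;*

*(b) $\mathcal V(g)=o(n\varepsilon^2)$, so the variance in (6) is $o(n^2\varepsilon^2)$;*

*(c) $\sum_{j>r}\min\{\alpha(j),\ \varepsilon^2+\mathbb E|g(\xi_0)g(\xi_j)|\}=o(\varepsilon)$.*

The next lemma is a dimension-free form of the moment bounds of Taqqu (1977) and Bardet and Surgailis (2013). Its proof uses the ordering argument of Breuer and Major (1983).

**Lemma 3.** *Let $2\le k\le\kappa/2$, and let $g_1,\dots,g_k\in L^k(\gamma)$ be centred. Let $\sum^*$ run over $i_1,\dots,i_k\in\{1,\dots,n\}$ at mutual distances greater than $r$. Then*
$$\sum\nolimits^*\Big|\mathbb E\prod_{a=1}^kg_a(\xi_{i_a})\Big|\le\prod_{a=1}^k\{4n\mathcal V(g_a)\}^{1/2}.$$

**Lemma 4.** *Assume (H2), (H7) and $(\mathrm M_m)$. Let $g=g_n$ satisfy $\|g\|_\infty=O(1)$, $\|g\|_1=O(p)$, $\|g\|_2^2/p\to v$, and $\mathbb E|g(\xi_0)g(\xi_j)|=o(p)$ for each $j\ge1$. Put $\Xi_n=N^{-1/2}\sum_{i=1}^ng^{[m]}(\xi_i)$. Then:*

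*(a) $\Xi_n\xrightarrow{D}\mathcal N(0,v)$.*

*(b) If the real variables $Q_n$ lie in a fixed finite sum of chaoses of the whole sequence $\xi$ and $\mathbb EQ_n^2=O(1)$, then $\mathbb Ee^{\mathrm i(\Xi_n+Q_n)}-e^{-v/2}\mathbb Ee^{\mathrm iQ_n}\to0$.*

All these statements, and Theorem 1, also hold along subsequences of $n$, with the same proofs.

### Proof of Theorem 1

**Step 1. Moments and pairs.** By (H1),
$$\mathbb E[Z_1|\mathcal G]=\int H(t)f_1(y-h_Ht)dt,\qquad h_H\mathbb E[Z_1^2|\mathcal G]=\int H^2(t)\frac{f_1(y-h_Ht)}{\overline G(y-h_Ht)}dt. \tag{7}$$
These tend to $f^x(y)$ and $\sigma^2$, uniformly on $B_1$. With (H4) and (H5), it follows that
$$\theta_n\to f^x(y)\mathbf e,\quad \mathbb E\mathbf F_1=0,\quad |\mathbf F_i|\le Ca_i,\quad \mathbb Ea_1=O(p),\quad p^{-1}\mathbb E[\mathbf F_1\mathbf F_1^t]\to\sigma^2\mathbf V. \tag{8}$$

As a function of $\xi_i$, the variable $\mathbb E_\xi a_i$ has size $p$. Using (4) when $\rho(j)<1$ and (H3)(ii) otherwise, we get
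$$\mathbb E[\mathbb E_\xi a_0\,\mathbb E_\xi a_j]=o(p)\quad\text{for each }j\ge1. \tag{9}$$
Define
$$\Theta(a)=\sum_{j\ge1}\min\{\alpha(j),\ \mathbb E[a_0a_j]+\mathbb E[\mathbb E_\xi a_0\,\mathbb E_\xi a_j]\},$$
and define $\Theta(\mathbf 1_B)$ in the same way with $\mathbf 1_{B_i}$ in place of $a_i$. Since $a_i\ge h_H\mathbf 1_{B_i}$, (H3)(i) gives $\mathbb P(B_0\cap B_j)\le C\phi^2$ whenever $\alpha(j)>0$. Apply (H3)(i) and Lemma 2(c) to the lags $j>r$. For $j\le r$, use (H3)(i) and (9) in $\Theta(a)$, and the trivial bound $2\phi$ in $\Theta(\mathbf 1_B)$. This yields
$$\Theta(a)=o(p),\qquad \Theta(\mathbf 1_B)=O(\phi). \tag{10}$$

**Step 2. The design matrix.** Given $\xi$, the $i$th observation is a function of $(\eta_i,C_i)$, and this sequence has mixing coefficients $\alpha(j)$. We use the covariance inequality $|\operatorname{Cov}(A,A')|\le C\alpha(j)\|A\|_\infty\|A'\|_\infty$ for bounded variables separated by $j$ steps (Doukhan, 1994).

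Let $A_i$ be a function of $X_i$ with $|A_i|\le C\mathbf 1_{B_i}$. By Lemma 2(b) and (10),
$$\operatorname{Var}\sum_iA_i=\operatorname{Var}\sum_i\mathbb E_\xi A_i+\mathbb E\operatorname{Var}_\xi\sum_iA_i\le o(n^2\phi^2)+Cn\{\phi+\Theta(\mathbf 1_B)\}=o(n^2\phi^2).$$
Consequently,
$$\mathbf S_n\xrightarrow{P}\mathbf S,\qquad \frac{\phi}{n(\mathbb EK_1)^2}\sum_iK_i^2\psi_i\psi_i^t\xrightarrow{P}\mathbf V. \tag{11}$$

**Step 3. The Kaplan–Meier weights.** Choose $\tau>y$ with $2c_0:=\mathbb P(T_1>\tau)>0$, and let $R(t)=\#\{1\le i\le n:T_i\ge t\}$. The indicators $\mathbf 1\{T_i>\tau\}$ have lag-$j$ covariances bounded by $\alpha(j)+\rho(j)\to0$. So, with probability tending to one, more than $c_0n$ of the $T_i$ exceed $\tau$.

Given all the $Y_i$, the process
$$M(t)=\#\{1\le i\le n:T_i\le t,\ \Delta_i=0\}-\int_{-\infty}^tR\,dG/\overline G$$
is a martingale with predictable variation $\int R\,dG/\overline G$. On the preceding event, the product-limit identity (Gill, 1980, Section 3.2) reads
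$$1-\frac{\overline G_n(t)}{\overline G(t)}=\int_{-\infty}^t\frac{\overline G_n(s-)}{\overline G(s)}\,\frac{\mathbf 1\{R(s)\ge c_0n\}}{R(s)}\,dM(s),\qquad t\le\tau .$$
By Doob's inequality, the right side is $O_P(n^{-1/2})$ uniformly in $t\le\tau$. Replacing $\overline G_n$ by $\overline G$ therefore changes $\sqrt N\mathbf t_n$ by at most $O_P(n^{-1/2})N^{-1/2}\sum_ia_i=O_P(\sqrt p)$. Hence
$$\mathbf W_n:=\sqrt N(\mathbf t_n-\mathbf S_n\theta_n)-\Lambda_n=\frac1{\sqrt N}\sum_i\{\mathbf F_i-\mathbf g(\xi_i)\}+\frac1{\sqrt N}\sum_i\mathbf g^{[m]}(\xi_i)+o_P(1). \tag{12}$$

**Step 4. The mixing part.** Fix $u\in\mathbb R^2$. Put $F_i=u^t\mathbf F_i$, $g=u^t\mathbf g$ and $D_n=N^{-1/2}\sum_i\{F_i-g(\xi_i)\}$. We show, without using $(\mathrm M_m)$, that
$$\mathbb E_\xi e^{\mathrm iD_n}-\exp\Big(-\frac{\mathbb EF_1^2-\|g\|_2^2}{2p}\Big)\to0\quad\text{in }L^1. \tag{13}$$

Let $z_i=\exp(\mathrm iF_i/\sqrt N)$, so that $|z_i-1|\le Ca_i/\sqrt N$. Telescoping twice, with covariances taken without conjugation, gives
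$$\Big|\mathbb E_\xi\prod_iz_i-\prod_i\mathbb E_\xi z_i\Big|\le\sum_k|\operatorname{Cov}_\xi(z_1\cdots z_{k-1},z_k)|\le\sum_{j<k}\big|\operatorname{Cov}_\xi\big(z_1\cdots z_{j-1}(z_j-1),\,z_k-1\big)\big| .$$
Each term of the last sum is at most
$$CN^{-1}\min\{\alpha(k-j),\ \mathbb E_\xi[a_ja_k]+\mathbb E_\xi a_j\,\mathbb E_\xi a_k\}.$$
The sum thus has expectation at most $C\Theta(a)/p\to0$.

Let $V(\xi_i)=\operatorname{Var}_\xi F_i$. As the $F_i$ are bounded, Taylor's formula gives
$$\big|\mathbb E_\xi e^{\mathrm i\{F_i-g(\xi_i)\}/\sqrt N}-e^{-V(\xi_i)/(2N)}\big|\le CN^{-3/2}V(\xi_i).$$
The sum of these bounds has expectation $O(N^{-1/2})$. Finally, $V$ has size $p$ and mean $\mathbb EF_1^2-\|g\|_2^2$. By Lemma 2(b), $N^{-1}\sum_iV(\xi_i)$ differs from its mean by $o_P(1)$. This proves (13).

**Step 5. Conclusion.** It suffices to prove (3) along subsequences on which $\|g\|_2^2/p$ converges, say to $v$. By (8) and (9), Lemma 4 applies to $g$. Take $Q_n=v_n^t\Lambda_n$. Since $\Xi_n$ and $Q_n$ are functions of $\xi$, (12), (13) and Lemma 4(b) give
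$$\mathbb Ee^{\mathrm iu^t\mathbf W_n+\mathrm iQ_n}=e^{-(\sigma^2u^t\mathbf Vu-v)/2}\,e^{-v/2}\,\mathbb Ee^{\mathrm iQ_n}+o(1).$$
This is (3), and with (11) it proves (b). Part (a) is the case $m=1$, where $\Lambda_n=0$. Sufficiency in (c) also follows from (b).

For necessity, Lemma 1 applied to the whole Gaussian sequence gives $\mathbb E|\Lambda_n|^4\le C(\mathbb E|\Lambda_n|^2)^2$. By the Paley–Zygmund inequality,
$$\mathbb P\big(|\Lambda_n|^2\ge\tfrac12\mathbb E|\Lambda_n|^2\big)\ge c. \tag{14}$$
If (2) holds, then $\mathbf W_n+\Lambda_n\xrightarrow{D}\mathcal N(0,\sigma^2\mathbf V)$. So $\Lambda_n$ is tight, and (14) gives $\mathbb E|\Lambda_n|^2=O(1)$. Now (3) with $v_n=u$ shows that $\mathbb Ee^{\mathrm iu^t\Lambda_n}\to1$ for all $u$. Thus $\Lambda_n\xrightarrow{P}0$, and (14) gives $\mathbb E|\Lambda_n|^2\to0$. ∎

### Proof of Corollaries 1 and 2

Insert (H8) into (7) and use the symmetry of $H$. We obtain
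$$\theta_n=\begin{pmatrix}f^x(y)\\h_Kb_0\end{pmatrix}+\frac{h_K^2}2c_K\mathbf S^{-1}\mathbf U+\frac{h_H^2}2c_H\int t^2H(t)dt\;\mathbf e+o(h_K^2+h_H^2).$$
Corollary 1 now follows from (2). By (2), (11) and Step 3, $N\widehat s_n^{\,2}\xrightarrow{P}\Sigma_{11}$. This limit is positive, because $f^x(y)>0$ and $K^2\ge cK$. The first assertion of Corollary 2 follows.

For large $n$ we have $n\phi\ge1$ and $L\le\log n$. Also $N=o(h_K^{-4})$, so
$$pL\sum_{j=1}^n\rho(j)=o\big(h_K^{-4}\log n\big)\cdot\frac1n\sum_{j=1}^n\rho(j).$$
In case (a), $n\phi\ge1$ forces $h_K^{-1}=n^{o(1)}$, while the average of $\rho$ decays polynomially. In case (b), it forces $h_K^{-4}=O((\log n)^{4/\nu})$, while the average is $O((\log n)^{-1-4/\nu})$. Both cases give $(\mathrm M_1)$. ∎

### Proof of Theorem 2

Let $(\xi_{i,1})$ and $(\xi_{i,2})$ be independent standard Gaussian sequences with autocorrelation $\rho$. Since $\rho(j)\to0$, we have $0\le\rho(j)<1$ for $j\ge1$. Let the $\eta_i=(\epsilon_i,\zeta_i,\upsilon_i)$ be i.i.d., with independent components: a random sign, a standard normal variable and a uniform variable.

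Write $\overline\Phi$ for the standard normal tail and $t(s)=\overline\Phi^{-1}(s)$. Set
$$Y_i=y+\epsilon_i\overline\Phi(\xi_{i,1}),\qquad \chi_i=\xi_{i,2}\mathbf 1\{\xi_{i,1}>0\}+\zeta_i\mathbf 1\{\xi_{i,1}\le0\}.$$
Then $\chi_i$ is standard normal and independent of $(\xi_{i,1},\epsilon_i)$. Apply the quantile function of the prescribed law of $d(x,X_1)$ to $\overline\Phi(\chi_i)$. Then use $\upsilon_i$ to draw $X_i$ from its prescribed conditional law given this distance.

The curve $X_i$ has the required law, and $B_i=\{\chi_i\ge t(\phi)\}$ almost surely. The response $Y_i$ is uniform on $[y-1,y+1]$ and independent of $X_i$. Hence (H1)–(H7) hold and $\theta_n=\mathbf e/2$ for large $n$. Sufficiency of $(\mathrm M_1)$ is Theorem 1(a).

For necessity, put $\omega_n=pL\sum_{j=1}^n\rho(j)$ and take $m=2$, so that $\Lambda_n$ is Gaussian. Let $k_1=K_1/\mathbb EK_1$. The variable $Z_1\ge0$ has mean $1/2$ and vanishes unless $\xi_{1,1}\ge t(h_H)$. For $h_H<1/2$, independence gives
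$$\mathbb E[\mathbf F_1\xi_{1,1}]=p\,\mathbb E[k_1\psi_1]\,\mathbb E[Z_1\xi_{1,1}],\qquad \mathbb E[Z_1\xi_{1,1}]\ge t(h_H)/2,$$
$$\mathbb E[\mathbf F_1\xi_{1,2}]=\frac p4\,\mathbb E[k_1\psi_1\chi_1]=\frac p4\{t(\phi)\mathbb E[k_1\psi_1]+O(1)\}.$$
The last equality uses $\mathbb E[\chi_1-t\mid\chi_1\ge t]\le1$ for $t\ge0$.

Now $\mathbf e^t\mathbf S^{-1}\mathbb E[k_1\psi_1]\to1$ and $t(h_H)^2+t(\phi)^2\sim2L$. As $\rho$ is nonincreasing, $\sum_{i,j=1}^n\rho(i-j)\ge cn\sum_{j=1}^n\rho(j)$. These facts and (5) give
$$\operatorname{Var}(\mathbf e^t\mathbf S^{-1}\Lambda_n)\ge c\,\omega_n,\qquad \mathbb E|\Lambda_n|^2\le C(\omega_n+pL). \tag{15}$$
Splitting the sum at $j=p^{-1/4}$ and using (H2), we also have
$$pL^2\sum_{j=1}^n\rho(j)^2\le p^{3/4}L^2+\omega_n\sup_{j>p^{-1/4}}L\rho(j)=o(1+\omega_n). \tag{16}$$

If $(\mathrm M_1)$ fails, then $\omega_n\to\omega\in(0,\infty]$ along a subsequence.

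Suppose $\omega<\infty$. Then (16) gives $(\mathrm M_2)$. By Theorem 1(b) and (15), along a further subsequence $\sqrt N(\widehat f^x(y)-f^x(y))$ has a normal limit with variance strictly larger than $\Sigma_{11}$.

Suppose $\omega=\infty$. The first sum in (12) is tight by (13). The second has variance $o(\omega_n)$ by (6), Lemma 2(a) and (16). Therefore
$$\sqrt N(\widehat f^x(y)-f^x(y))=\mathbf e^t\mathbf S^{-1}\Lambda_n+o_P(\omega_n^{1/2}),$$
which is not tight by (15). ∎

### Proof of Lemma 2

Put $\ell=\log(1/\varepsilon)$. By (4), the lags $r<j\le\varepsilon^{-1/4}$ contribute $O(\varepsilon^{4/3-1/4})=o(\varepsilon)$ to the sums in (a) and (c).

For $j>\varepsilon^{-1/4}$ and large $n$, (H2) gives $\kappa\rho(j)\ell\le4\kappa\rho(j)\log j\le1$. Hence, by (4),
$$\sum_{q\ge m}(\kappa\rho(j))^q\|P_qg\|_2^2\le(\kappa\rho(j)\ell)^m\sum_q\ell^{-q}\|P_qg\|_2^2\le C\varepsilon^2\ell^m\rho(j)^m .$$
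This proves (a). Part (b) is the case $m=1$, since $\ell\le\log n$ eventually and $\sum_{j=1}^n\rho(j)=o(n/\log n)$.

For the same lags, (4) gives $\mathbb E|g(\xi_0)g(\xi_j)|\le C\varepsilon^2$. For every fixed $s>0$,
$$\sum_{j\ge1}\min\{\alpha(j),C\varepsilon^2\}\le Cs\varepsilon+\sum_{j>s/\varepsilon}\alpha(j)=Cs\varepsilon+o(\varepsilon).$$
Letting $s\to0$ proves (c). ∎

### Proof of Lemma 3

Both sides are continuous in $L^k(\gamma)$, so we may assume that the $g_a$ are polynomials in finitely many coordinates. Fix $q_1,\dots,q_k\ge1$. Each $P_{q_a}g_a$ is the Wick polynomial of a symmetric tensor of Hilbert–Schmidt norm $\|P_{q_a}g_a\|_2/\sqrt{q_a!}$.

By the diagram formula (Janson, 1997, Chapter 3), $\mathbb E\prod_aP_{q_a}g_a(\xi_{i_a})$ is a sum over the pairings of the $\sum_aq_a$ tensor slots in which no two slots of the same tensor are paired. Each pairing contributes the corresponding contraction of the tensors. An edge between $a$ and $b$ acts through the cross-covariance of $\xi_{i_a}$ and $\xi_{i_b}$.

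Absorb each of these operators into one adjacent tensor. Then contract two tensors at a time along all their common edges. By the Cauchy–Schwarz inequality, the contribution has modulus at most
$$\prod_a\frac{\|P_{q_a}g_a\|_2}{\sqrt{q_a!}}\prod_{\text{edges }ab}\rho(i_a-i_b).$$
The number of pairings is the expectation of a product of monic Hermite polynomials, of degrees $q_a$, in one standard normal variable. By Hölder's inequality and Lemma 1, it is at most $\prod_ak^{q_a/2}\sqrt{q_a!}$.

It remains to sum over the indices. The quantity
$$u_q=\Big(\frac1n\sum_{r<j\le n}\rho(j)^q\Big)^{1/q}$$
is nondecreasing in $q$. Relabel so that $q_1\le\dots\le q_k$, and let $d_a\le q_a$ be the number of edges from $a$ to later vertices. Sum over $i_1$, then over $i_2$, and so on, using Hölder's inequality each time. This gives
$$\sum\nolimits^*\prod_{\text{edges }ab}\rho(i_a-i_b)\le\prod_a2n\,u_{q_a}^{d_a}\le\prod_a2n\,u_{q_a}^{q_a/2}.$$
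The second inequality holds because $u_{q_a}\le(u_{q_a}u_{q_b})^{1/2}$ on each edge with $a<b$.

Summing over the degrees bounds the left side of the lemma by
$$\prod_a\sum_{q\ge1}k^{q/2}\|P_qg_a\|_2\Big(4n\sum_{r<j\le n}\rho(j)^q\Big)^{1/2}.$$
Since $2k\le\kappa$, the Cauchy–Schwarz inequality with weights $2^{-q}$ completes the proof. ∎

### Proof of Lemma 4

By (5) and Lemma 1, $\|g-g^{[m]}\|_k=O(pL^{m/2})$ for every $k$. Hence $(g^{[m]})^l$ and $|g^{[m]}|^l$ have size $p$ for every integer $l\ge2$.

Put $U=g^{[m]}/\sqrt N$ and $U_i=U(\xi_i)$. Then
$$\mathbb EU_0=0,\qquad n\mathbb EU_0^2\to v,\qquad n\mathbb E|U_0U_j|\to0\quad\text{for each }j\ge1 .$$
For every fixed $\kappa$ and $l\ge2$, Lemma 2 and $(\mathrm M_m)$ give
$$n\mathcal V(U)\to0,\qquad n\mathbb E|U_0|^l=O(N^{1-l/2}),\qquad n\mathcal V(U^l)+n\mathcal V(|U|^l)=o(N^{2-l}). \tag{17}$$

**Claim.** For every even $k$ and every $l\ge2$, uniformly in $I\subset\{1,\dots,n\}$,
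$$\mathbb E\Big(\sum_{i\in I}U_i\Big)^k=O(1),\qquad \mathbb E\Big(\sum_{i\in I}|U_i|^l\Big)^k=O(N^{k(1-l/2)}). \tag{18}$$

*Proof of the claim.* Take $\kappa=2k$. After splitting $I$ into residue classes modulo $r+1$, we may assume that its points are at mutual distances greater than $r$.

Expand the first power and group equal indices. This gives finitely many sums, over distinct indices, of terms $\mathbb E\prod_aU_{i_a}^{l_a}$ with $\sum_al_a=k$. Write each factor as its mean plus a centred part, and expand again. Terms with exactly one centred part vanish. By Lemma 3, each remaining sum is bounded by a product of factors $n|\mathbb EU_0^{l_a}|$ or $\{4n\mathcal V(U^{l_a})\}^{1/2}$. All of these are bounded, by (17).

For the second power, the same argument gives factors of order $N^{1-ll_a/2}\le N^{l_a(1-l/2)}$. This proves (18).

**Proof of (a).** We work with products over distinct blocks, which are the coefficients of the product used by McLeish (1974). They involve only well-separated indices, so Lemma 3 applies to them.

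Choose integers $b=b_n\to\infty$ so slowly that
$$b^8=o(N),\qquad n\sum_{j=1}^{b^2}\mathbb E|U_0U_j|\le e^{-b}\quad\text{for large }n.$$
Cut $\{1,\dots,n\}$ into blocks of length $b^2$ separated by gaps of length $b$; the last piece may be shorter. Let $I$ be the union of the blocks. Let $A_1,A_2,\dots$ be the sums of the $U_i$ over the blocks, and put $s_l=\sum_jA_j^l$.

The gaps contain at most $n/b$ points. By (6) and (17), $\Xi_n-s_1\to0$ in $L^2$. By (18), $s_1$ is bounded in every $L^k$.

For $l\ge3$ we have $|s_l|\le b^{2l-2}\sum_i|U_i|^l$. Thus $s_l\to0$ in every $L^k$, by (18) and $b^8=o(N)$.

For $l=2$, put $D=s_2-\sum_{i\in I}U_i^2$. Then $\mathbb E|D|\le2e^{-b}$ and $|D|\le b^2\sum_iU_i^2$, so
$$\mathbb E|D|^k\le(\mathbb E|D|)^{1/2}(\mathbb E|D|^{2k-1})^{1/2}\le Ce^{-b/2}b^{2k-1}\to0 .$$
Moreover, $\sum_{i\in I}U_i^2\xrightarrow{P}v$ by Lemma 2(b), and all its moments are bounded by (18). Hence $s_2\to v$ in every $L^k$.

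Let $E_k$ be the sum of $A_{j_1}\cdots A_{j_k}$ over ordered tuples of distinct blocks. As formal power series,
$$\sum_{k\ge0}E_k\frac{t^k}{k!}=\prod_j(1+tA_j)=\exp\Big(\sum_{l\ge1}(-1)^{l-1}s_l\frac{t^l}l\Big).$$
So $E_k$ is a fixed polynomial in $s_1,\dots,s_k$. Define the monic polynomials $\mathcal H_k$ by $\sum_k\mathcal H_k(s)t^k/k!=e^{ts-vt^2/2}$. The preceding limits give $E_k-\mathcal H_k(s_1)\to0$ in $L^1$.

On the other hand, $\mathbb EE_1=0$. For $k\ge2$, take $\kappa=2k$. Once $b\ge r$, Lemma 3 gives
$$|\mathbb EE_k|\le\{4n\mathcal V(U)\}^{k/2}\to0 .$$
Therefore $\mathbb E\mathcal H_k(s_1)\to0$ for all $k\ge1$. These polynomials have mean zero under $\mathcal N(0,v)$. By induction on $k$, all moments of $s_1$ converge to those of $\mathcal N(0,v)$, which proves (a).

**Proof of (b).** We use the principle that noise-sensitive and noise-stable variables are asymptotically uncorrelated (Benjamini et al., 1999).

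Let $\xi'$ be an independent copy of $\xi$, and let $\xi^{(t)}=t\xi+\sqrt{1-t^2}\,\xi'$. Let $J_q$ be the chaos projections for the whole sequence. For a square-integrable $A=A(\xi)$, write $A^{(t)}=A(\xi^{(t)})$. Mehler's formula states that
$$\mathbb E\big[A\,\overline{A^{(t)}}\big]=\sum_{q\ge0}t^q\,\mathbb E|J_qA|^2. \tag{19}$$

The doubled sequence $(\xi_i,\xi_i')$ has the same $\rho$ as $\xi$. By (4), the expected absolute products of $g(\xi_i)$ and $g(\xi_j^{(1/2)})$ are $O(p^{4/3})$ for all $i,j$. So the function $g(\xi_i)-g(\xi_i^{(1/2)})$ of the doubled sequence satisfies the hypotheses of the lemma, with $2v$ in place of $v$. Part (a) gives
$$\mathbb Ee^{\mathrm i(\Xi_n-\Xi_n^{(1/2)})}\to e^{-v}=\lim|\mathbb Ee^{\mathrm i\Xi_n}|^2 .$$
By (19), $\mathbb E|J_qe^{\mathrm i\Xi_n}|^2\to0$ for each fixed $q\ge1$.

Since $Q_n$ has bounded degree and bounded second moment, (19) also gives
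$$2\sum_q(1-t^q)\,\mathbb E|J_qe^{\mathrm iQ_n}|^2=\mathbb E\big|e^{\mathrm iQ_n}-e^{\mathrm iQ_n^{(t)}}\big|^2\le\mathbb E\big(Q_n-Q_n^{(t)}\big)^2\le C(1-t).$$
Dividing by $1-t$ and letting $t\uparrow1$ yields $\sum_qq\,\mathbb E|J_qe^{\mathrm iQ_n}|^2\le C$.

Expand the covariance of $e^{\mathrm i\Xi_n}$ and $e^{\mathrm iQ_n}$ in chaoses. For any fixed $q_0$, the orders $1\le q\le q_0$ contribute $o(1)$, and the higher orders contribute at most $Cq_0^{-1/2}$. The covariance therefore tends to zero, and (b) follows from (a). ∎

## References

ARCONES, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Annals of Probability*, **22**, 2242–2274.

BARDET, J.-M. AND SURGAILIS, D. (2013). Moment bounds and central limit theorems for Gaussian subordinated arrays. *Journal of Multivariate Analysis*, **114**, 457–473.

BARRIENTOS-MARIN, J., FERRATY, F., AND VIEU, P. (2010). Locally modelled regression and functional data. *Journal of Nonparametric Statistics*, **22**, 617–632.

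BENHENNI, K., HEDLI-GRICHE, S., RACHDI, M., AND VIEU, P. (2008). Consistency of the regression estimator with functional data under long memory conditions. *Statistics & Probability Letters*, **78**, 1043–1049.

BENJAMINI, I., KALAI, G., AND SCHRAMM, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS*, **90**, 5–43.

BENKHALED, A. AND MADANI, F. (2022). Local linear approach: Conditional density estimate for functional and censored data. *Demonstratio Mathematica*, doi:10.1515/dema-2022-0018.

BENKHALED, A., MADANI, F., AND KHARDANI, S. (2020). Asymptotic normality of the local linear estimation of the conditional density for functional dependent and censored data. *South African Statistical Journal*, **54**, 131–151.

BREUER, P. AND MAJOR, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. *Journal of Multivariate Analysis*, **13**, 425–441.

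CHAOUCH, M. AND KHARDANI, S. (2013). Kernel-smoothed conditional quantiles of randomly censored functional stationary ergodic data. arXiv:1304.4304.

CSÖRGŐ, S. AND MIELNICZUK, J. (1999). Random-design regression under long-range dependent errors. *Bernoulli*, **5**, 209–224.

DEMONGEOT, J., LAKSACI, A., MADANI, F., AND RACHDI, M. (2013). Functional data: Local linear estimation of the conditional density and its application. *Statistics*, **47**, 26–44.

DOUKHAN, P. (1994). *Mixing: Properties and Examples*. Springer, New York.

EL MACHKOURI, M. (2011). Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields. *Statistical Inference for Stochastic Processes*, **14**, 73–84.

FAN, J., YAO, Q., AND TONG, H. (1996). Estimation of conditional densities and sensitivity measures in nonlinear dynamical systems. *Biometrika*, **83**, 189–206.

GILL, R. D. (1980). *Censoring and Stochastic Integrals*. Mathematisch Centrum, Amsterdam.

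HO, H.-C. (1996). On central and non-central limit theorems in density estimation for sequences of long-range dependence. *Stochastic Processes and their Applications*, **63**, 153–174.

JANSON, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press, Cambridge.

LAÏB, N. AND LOUANI, D. (2010). Nonparametric kernel regression estimation for functional stationary ergodic data: Asymptotic properties. *Journal of Multivariate Analysis*, **101**, 2266–2281.

MATSUOKA, D. H. AND TORRENT, H. S. (2026). Strong consistency of the local linear estimator for a generalized regression function with dependent functional data. arXiv:2603.04690.

MCLEISH, D. L. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability*, **2**, 620–628.

NELSON, E. (1973). The free Markoff field. *Journal of Functional Analysis*, **12**, 211–227.

O'DONNELL, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press, Cambridge.

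WU, W. B. AND MIELNICZUK, J. (2002). Kernel density estimation for linear processes. *Annals of Statistics*, **30**, 1441–1459.

XIONG, X. AND OU, M. (2019). Nonparametric estimation of the conditional density function with right-censored and dependent data. arXiv:1907.04956.

XIONG, X., ZHOU, P., AND AILIAN, C. (2018). Asymptotic normality of the local linear estimation of the conditional density for functional time-series data. *Communications in Statistics – Theory and Methods*, **47**, 3418–3440.
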